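# Stochastic Convex Optimization with Bounded Variance

Claude

*Autonomous unpublished manuscript*

## Abstract

Dimension-free guarantees for stochastic convex optimization usually scale with the Lipschitz constant $L$ of the objective, even when the objective is nearly deterministic. We ask whether $L$ can be replaced by the noise level $\sigma\le L$, where $\sigma^2$ bounds the variance of the subgradient at each point and the sampled convex functions are seen in full. It almost can, but not quite. For Euclidean domains of radius $B$ in $\mathbb R^d$, accuracy $\epsilon\le\sigma B/10$ and confidence $2/3$, we prove that the worst-case sample complexity is
$$\Theta\Big(\frac{\sigma^2B^2}{\epsilon^2}+\log\log\big(4\min\{L/\sigma,\,d\}\big)\Big).$$
The lower bound holds for every rule, already for the objective $\|Aw-b\|$. In particular, bounded variance alone does not ensure solvability in infinite dimension. The upper bound is based on repeated regularization. A single squared-norm regularization has worst-case error of order $B\sqrt{\sigma L/n}$ with $n$ samples in high dimension, even with the best parameter. Our construction also shows that the dimension-free sample complexity of finding a small gradient must depend on smoothness, answering a question of Foster *et al.*

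## 1 Introduction

Our subject is the problem

$$\min_{w\in W}F(w),\qquad F(w)=\mathbb E_\theta[f(w;\theta)],\tag{1}$$

where $f$ is convex in $w$, the convex domain $W$ lies in a Euclidean ball of radius $B$, and the distribution of $\theta$ is known only through $n$ independent draws. Shalev-Shwartz, Srebro and Sridharan [1] showed that if $f$ is $L$-Lipschitz in $w$, then empirical minimization can fail, but regularized empirical minimization has sub-optimality $O(LB/\sqrt n)$ in any dimension.

This matches the classical guarantee for linear objectives in all but one respect. As noted in [1], a non-stochastic term does not affect the linear guarantee. If $f(w;\theta)=\langle w,\theta\rangle+r(w)$ and $\theta$ has variance $\sigma^2$, the empirical minimizer has sub-optimality $O(\sigma B/\sqrt n)$, however steep $r$ is. In the linear case, then, we pay only for the noise.

For a general objective, the standard measure of noise is the variance of a subgradient $g(w;\theta)$:

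$$\mathbb E_\theta\big\|g(w;\theta)-\mathbb E_\theta[g(w;\theta)]\big\|^2\le\sigma^2\qquad\text{for every }w.\tag{2}$$

Can the guarantee of [1] be improved to $O(\sigma B/\sqrt n)$ under (2)? Methods that query one subgradient per sample cannot achieve this, since in high dimension they need $\Omega(L^2B^2/\epsilon^2)$ queries even without noise [2]. But in (1) we see whole functions, and when $\sigma=0$ one sample determines $F$ up to a constant. It is natural to expect that $L$ is only a computational cost.

We show that $L$ is also a statistical cost, and we determine its size. Let $\sigma\le L$, and let $\mathcal E_n$ be the worst-case expected sub-optimality of the best rule, with the dimension unrestricted. For every $n\ge1$ we prove

$$\frac{\sigma B}{10\sqrt n}\Big(\frac L\sigma\Big)^{2^{-n}}\ \le\ \mathcal E_n\ \le\ 2\sigma B\Big(\frac L\sigma\Big)^{2^{-n}}.\tag{3}$$

Each sample takes one more square root of $L/\sigma$, and no finite number of samples removes it. The lower bound uses consistent systems of linear equations, so it holds even when all the sampled functions share a minimizer.

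In dimension $d$, the ratio $L/\sigma$ can be traded for $d$, even if there is no Lipschitz bound at all. For $\epsilon\le\sigma B/10$ and confidence $2/3$, the sample complexity is

$$\Theta\Big(\frac{\sigma^2B^2}{\epsilon^2}+\log_2\log_2(4K)\Big),\qquad K=\min\{L/\sigma,\,d\}.\tag{4}$$

For fixed $\epsilon/(\sigma B)$ and $K\to\infty$, it is $(1+o(1))\log_2\log_2K$.

The second term in (4) is very small, so it matters which rules attain it. The regularized empirical minimizer does not. Its worst-case error in high dimension is of order $B\sqrt{\sigma L/n}$, which improves on [1] but remains polynomial in $L$. To attain (4) we regularize several times, on fresh samples, with doubly exponentially growing parameters.

## 2 Setup and Background

A problem consists of a compact convex set $W\subset\mathbb R^d$ with $\|w\|\le B$ on $W$, and a measurable objective $f$ such that each $f(\cdot;\theta)$ is convex on a fixed open convex set containing $W$. The problem is *$L$-Lipschitz* if each $f(\cdot;\theta)$ is $L$-Lipschitz on this set. We write $L=\infty$ when no such bound is assumed. A distribution has *variance at most $\sigma^2$* if $F$ is finite and (2) holds on the same set, for some measurable choice $g(w;\theta)\in\partial f(w;\theta)$. Since (2) always holds with $\sigma=L$, we assume $0<\sigma\le L$ and put $\kappa=L/\sigma$.

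A *rule* maps an i.i.d. sample $\theta_1,\dots,\theta_n$ to a point $\tilde w\in W$. It may be randomized, it knows $W$, $f$, $B$, $\sigma$ and $L$, and its computation is unrestricted. We write $w^\star$ for a minimizer of $F$ on $W$, and $\hat F$ for the average of the sampled functions. The regularized empirical minimizer is

$$\hat w_\lambda=\operatorname*{argmin}_{w\in W}\ \hat F(w)+\tfrac\lambda2\|w\|^2.\tag{5}$$

Its basic guarantee rests on stability [3].

**Theorem 1.** [1, Theorem 6] *For an $L$-Lipschitz problem and $\lambda$ of order $L/(B\sqrt n)$, with probability at least $2/3$ we have $F(\hat w_\lambda)-F(w^\star)\le O(LB/\sqrt n)$.*

Without regularization, the required sample size can be linear in the dimension [4, 5], even when the empirical minimizer is unique [6]. These lower bounds concern particular rules, and Theorem 1 applies to their examples.

### Guarantees in Terms of the Variance

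Under (2), both stochastic approximation [7] and regularized empirical minimization [8] succeed with $O((L^2+\sigma^2)B^2/\epsilon^2)$ samples, and only $F$ needs to be Lipschitz.

The work closest to ours is that of Foster *et al.* [9]. They assume (2) and full access to the sampled functions, and seek a point with $\|\nabla F\|\le\epsilon$ when $\nabla F$ is $H$-Lipschitz. They place the sample complexity between $\Omega(\sigma^2/\epsilon^2)$ and $O((\sigma^2/\epsilon^2)\log^3(HB/\epsilon))$, and ask whether any dependence on $H$ is necessary. For either goal, we know of no earlier lower bound in this model that exceeds the one given by mean estimation.

It is known that the variance alone controls the *distance* between the minimizers of strongly convex problems [8, 9, 10]. We include a proof that covers non-differentiable objectives.

**Lemma 2.** *Suppose the variance is at most $\sigma^2$, and let $\psi$ be continuous and $\lambda$-strongly convex on $W$. Let $u$ and $\hat u$ minimize $F+\psi$ and $\hat F+\psi$ on $W$, where $\hat F$ is based on $m$ samples. Then $\mathbb E\|\hat u-u\|^2\le\sigma^2/(\lambda^2m)$.*

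*Proof.* We first check that every $G\in\partial F(u)$ is the mean of some $h(\theta)\in\partial f(u;\theta)$ of variance at most $\sigma^2$. The vectors $G$ with this property form a convex set. Also, $\partial F(u)$ is the convex hull of the limits of $\nabla F(u_k)$ along points of differentiability $u_k\to u$ [11, Theorem 25.6]. So let $G$ be such a limit.

The maps $g(u_k;\cdot)$ have means $\nabla F(u_k)$ and are bounded in $L^2$. By weak compactness and Mazur's lemma, some convex combinations of ever later terms converge to a limit $h$, in $L^2$ and almost surely. This limit has mean $G$ and variance at most $\sigma^2$. It lies in the closed convex set $\partial f(u;\theta)$, because the distance from $g(u_k;\theta)$ to that set tends to zero [11, Corollary 24.5.1].

By optimality of $u$, there is $G\in\partial F(u)$ such that $u$ minimizes $\langle G,\cdot\rangle+\psi$ on $W$. Let $\hat h$ be the sample average of the corresponding $h$, and let $\Delta=\hat u-u$. Using strong convexity twice,
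$$-\tfrac\lambda2\|\Delta\|^2\ \ge\ (\hat F+\psi)(\hat u)-(\hat F+\psi)(u)\ \ge\ \langle\hat h-G,\Delta\rangle+\tfrac\lambda2\|\Delta\|^2 .$$
Hence $\|\Delta\|\le\|\hat h-G\|/\lambda$, and $\mathbb E\|\hat h-G\|^2\le\sigma^2/m$. □

## 3 Bounded Variance, but not Solvable

Lemma 2 lets us come close to a good point, whatever $L$ is. We now show that no rule can be sure of landing on one. Consider the objective

$$f_{(6)}(w;A,b)=\sqrt{\|Aw-b\|^2+\eta^2}.\tag{6}$$

The main example has $\eta=0$. We allow $\eta>0$ for use at the end of the section.

Fix the sample size $n\ge1$, put $s=\sigma/2$, and choose weights $0<\ell_0\le\dots\le\ell_n$ and a large integer $M$. We index the coordinates by the subsets $S\subseteq\{1,\dots,M\}$ of size at most $n$. There are at most $(M+1)^n$ of them. For each label $i\in\{1,\dots,M\}$ define a matrix $A_i$ by

$$(A_ix)[S]=\begin{cases}\ell_{|S|}\,x[S]+s\,x[S\cup\{i\}]&\text{if }i\notin S,\\[2pt]0&\text{if }i\in S,\end{cases}\tag{7}$$

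where $x[T]=0$ when $|T|=n+1$. For an orthogonal matrix $U$, let $P_U$ be the distribution of
$$\theta=(A,b)=(A_iU,\ B\ell_0e_\emptyset)$$
with $i$ uniform. Writing $x=Uw-Be_\emptyset$, we have $Aw-b=A_ix$. Thus $w^\star=BU^\top e_\emptyset$ has norm $B$ and minimizes every sampled function.

As in the example of [1], each sample leaves some coordinates unpenalized, here those with $i\in S$. The new feature is the weak link from $S$ to $S\cup\{i\}$. An error at coordinate $\emptyset$ can be hidden from sample $i$ by a compensating error at $\{i\}$. Sample $j$ sees this second error, unless it is compensated in turn at $\{i,j\}$. Continuing in this way, we reach the set of all sampled labels, which no sample penalizes. The population objective penalizes all of these errors.

Let $\Lambda$ be the diagonal matrix with entries $\ell_{|S|}$. We require

$$M\ \ge\ 25\,n\,(1+s/\ell_0)^2(1+\ell_n/s)^2,\tag{8}$$

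and define $Z>0$ by

$$Z^2=\sum_{j=0}^n\binom nj\frac1{\ell_j^2}\prod_{k<j}\frac{\ell_k^2}{s^2}.\tag{9}$$

**Lemma 3.** *Assume (8), and let $\eta\ge0$.*

*(a) Under every $P_U$, the sampled functions are $(\ell_n+s)$-Lipschitz and the variance is at most $\sigma^2$, on the whole space.*

*(b) For every $x$, we have $\mathbb E_i\|A_ix-\Lambda x\|^2\le\frac1{25}\|\Lambda x\|^2$. In particular, $F(w)\ge\frac45\|\Lambda U(w-w^\star)\|$.*

*(c) For every rule using $n$ samples, even one with unconstrained output, there is a $U$ such that under $P_U$, with probability at least $1/2$,*
$$\|\Lambda U(\tilde w-w^\star)\|\ge B/Z.$$

*Proof.* Let $Q_i$ project onto the coordinates $S$ that contain $i$. Each $S$ contains at most $n$ labels, so $\mathbb E_i\|Q_iy\|^2\le(n/M)\|y\|^2$ for every $y$. We can write (7) as $A_i=\Lambda-\Lambda Q_i+sD_i$, where $D_i$ moves coordinate $S\cup\{i\}$ to coordinate $S$ for $S\not\ni i$. Since $\|D_ix\|=\|Q_ix\|$, we get $\|A_i\|\le\ell_n+s$ and
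$$\|A_ix-\Lambda x\|\le(1+s/\ell_0)\|Q_i\Lambda x\|.$$
Therefore, by (8),

$$\mathbb E_i\|A_ix-\Lambda x\|^2\le\gamma^2\|\Lambda x\|^2,\qquad\gamma:=\Big(1+\frac s{\ell_0}\Big)\sqrt{\frac nM}\le\frac{s}{5(\ell_n+s)}.\tag{10}$$

As $\gamma\le1/5$ and $F(w)\ge\mathbb E_i\|A_ix\|$, this proves (b).

To bound the variance, let $p(y)=y/\sqrt{\|y\|^2+\eta^2}$, with $p(0)=0$. The usual inequality for normalized vectors, applied to $(y,\eta)$ and $(y',\eta)$, gives

$$\|p(y')-p(y)\|\le2\|y'-y\|/\|y\|\qquad(y\ne0).\tag{11}$$

In the variable $x$, a subgradient is $g_i=A_i^\top p(A_ix)$. It vanishes for all $i$ when $x=0$. Otherwise put $q=p(\Lambda x)$, so that $\|q\|\le1$ and
$$g_i-\Lambda q=A_i^\top\big(p(A_ix)-q\big)-\Lambda Q_iq+sD_i^\top q .$$
By (10) and (11), the root mean square norms of the three terms are at most $2(\ell_n+s)\gamma$, $\ell_n\gamma$ and $s$. Their sum is at most $2s=\sigma$. Since $\Lambda q$ does not depend on $i$, and rotations preserve variance, this proves (a).

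For (c), draw $U$ from the Haar measure, independently of the labels. Condition on the $n$ sampled labels and on the rule's own randomness. Let $I$ be the set of sampled labels, and define
$$\nu[S]=(-1)^{|S|}\prod_{k<|S|}\frac{\ell_k}{s}\quad\text{for }S\subseteq I,\qquad\nu[S]=0\quad\text{otherwise}.$$
Then $A_i\nu=0$ for every $i\in I$. Indeed, take $S\not\ni i$. If $S\subseteq I$, the two terms in (7) cancel. If $S\not\subseteq I$, both are zero.

Let $R$ be the reflection in the hyperplane orthogonal to $\nu$, so that $A_iR=A_i$ for $i\in I$. The matrices $U$ and $RU$ have the same distribution. They also produce the same sample, and hence the same $\tilde w$. But
$$\langle RU\tilde w,\nu\rangle=-\langle U\tilde w,\nu\rangle,$$
so $\langle U\tilde w,\nu\rangle\le0$ with probability at least $1/2$.

On this event, $x=U\tilde w-Be_\emptyset$ satisfies $\langle x,\nu\rangle\le-B$, because $\nu[\emptyset]=1$. Since $|I|\le n$, we have $\|\Lambda^{-1}\nu\|\le Z$, and the Cauchy–Schwarz inequality gives $\|\Lambda x\|\ge B/Z$. The probability of this conclusion is at least $1/2$ on average over $U$, and so also for some fixed $U$. □

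It remains to choose the weights. Each term of (9) compares one weight with the product of all the earlier ones, which suggests repeated squaring.

**Theorem 4.** *Let $n\ge1$, $0<\sigma\le L<\infty$ and $d\ge(21nL/\sigma)^{2n}$. Consider the objective $\|Aw-b\|$, with $\|A\|\le L$, on the ball of radius $B$ in $\mathbb R^d$. For every rule using $n$ samples there is a distribution of variance at most $\sigma^2$ under which, with probability at least $1/2$,*
$$F(\tilde w)-F(w^\star)\ \ge\ \frac{\sigma B}{5\sqrt n}\Big(\frac L\sigma\Big)^{2^{-n}}.$$

*Proof.* Take $\eta=0$, $\rho=(\kappa\sqrt n)^{2^{-n}}\ge1$ and $\ell_j=s\rho^{2^j}/\sqrt n$. Then $\ell_n=L/2$, so $\|A_i\|\le L$. Also $s/\ell_0\le\sqrt n$, so $M=\lceil400n^2\kappa^2\rceil$ satisfies (8). The construction uses at most $(M+1)^n\le d$ coordinates, and the objective ignores any others.

For every $j$,
$$\frac1{\ell_j^2}\prod_{k<j}\frac{\ell_k^2}{s^2}=\frac{n}{s^2\rho^{2^{j+1}}}\cdot\frac{\rho^{2^{j+1}-2}}{n^j}=\frac{n^{1-j}}{s^2\rho^2}.$$
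Hence $Z^2=n(1+1/n)^n/(s\rho)^2\le en/(s\rho)^2$. Since $F(w^\star)=0$, Lemma 3 shows that with probability at least $1/2$ the sub-optimality is at least
$$\frac{4B}{5Z}\ \ge\ \frac{2\sigma B\rho}{5\sqrt{en}}\ \ge\ \frac{\sigma B}{5\sqrt n}\,\kappa^{2^{-n}}.\qquad\square$$

This proves the lower bound in (3). Moreover, all these examples embed in one infinite-dimensional Hilbert space. Fixing $\sigma$, $B$ and $n$ and letting $L$ grow, we see that on a ball in that space no sample size guarantees any finite accuracy from (2) alone.

### Small Gradients

With equal weights, the same example answers the question of [9].

**Theorem 5.** *Let $\sigma,\epsilon,B,H>0$ and*
$$1\le n\le\frac{\sigma^2}{8\epsilon^2}\ln\frac{HB}{15\epsilon}.$$
*In sufficiently high dimension there is a differentiable convex objective with the following property. For every rule using $n$ samples, with unconstrained output, there is a distribution of variance at most $\sigma^2$ such that $\nabla F$ is $H$-Lipschitz, $F$ has a global minimizer of norm $B$, and $\|\nabla F(\tilde w)\|>\epsilon$ with probability at least $1/2$.*

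*Proof.* Set every weight to $\ell=2\epsilon$, let $r=B\exp(-8n\epsilon^2/\sigma^2)$, and use $f_{(6)}$ with $\eta=\ell r/5$. The Hessian of $\sqrt{\|y\|^2+\eta^2}$ has norm at most $1/\eta$, and Lemma 3(b) gives $\mathbb E_i\|A_ix\|^2\le(6\ell/5)^2\|x\|^2$. Hence
$$\|\nabla^2F\|\le(6\ell/5)^2/\eta\le15\epsilon/r\le H.$$
Here $\ell Z=(1+\ell^2/s^2)^{n/2}\le B/r$, so Lemma 3(c) gives $\|\tilde w-w^\star\|\ge r$ with probability at least $1/2$. On this event, by convexity, Lemma 3(b) and $F(w^\star)=\eta$,
$$\|\nabla F(\tilde w)\|\ge\frac{F(\tilde w)-F(w^\star)}{\|\tilde w-w^\star\|}\ge\frac{4\ell}5-\frac\eta r=\frac{6\epsilon}5.\qquad\square$$

Thus at least one of the three logarithmic factors in the upper bound of [9] is necessary.

## 4 Regularized Empirical Minimization

We return to sub-optimality. The dependence on $L$ in Theorem 4 fades very quickly with $n$. For the rule (5) it does not fade: the rate is governed by the geometric mean of $\sigma$ and $L$.

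**Theorem 6.** *For an $L$-Lipschitz problem with $L<\infty$, variance at most $\sigma^2$, and any $\lambda>0$,*
$$\mathbb E[F(\hat w_\lambda)]-F(w^\star)\le\frac{\lambda B^2}2+\frac{2\sigma L}{\lambda n}.$$
*For $\lambda=(2/B)\sqrt{\sigma L/n}$ the bound equals $2B\sqrt{\sigma L/n}$.*

*Proof.* We follow the stability argument of [1, 3], except that we replace the $i$th function by its expectation instead of deleting it. Let $w^{(i)}$ minimize $F+\psi_i$ on $W$, where
$$\psi_i(w)=\sum_{j\ne i}f(w;\theta_j)+\tfrac{n\lambda}2\|w\|^2.$$
The point $\hat w_\lambda$ minimizes $f(\cdot;\theta_i)+\psi_i$. Conditioning on the other samples, Lemma 2 with $m=1$ gives $\mathbb E\|\hat w_\lambda-w^{(i)}\|\le\sigma/(\lambda n)$.

The function $F-f(\cdot;\theta_i)$ is $2L$-Lipschitz, and its value at $w^{(i)}$ has mean zero. Averaging over $i$, we obtain $\mathbb E[F(\hat w_\lambda)-\hat F(\hat w_\lambda)]\le2\sigma L/(\lambda n)$. Finally, $\hat F(\hat w_\lambda)\le\hat F(w^\star)+\lambda B^2/2$. □

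If in addition $F-f(\cdot;\theta)$ were $\sigma$-Lipschitz for every $\theta$, this proof would give $O(\sigma B/\sqrt n)$. Condition (2) is weaker, because it says little about points that depend on $\theta$. Under (2), the rate of Theorem 6 cannot be improved, even if $\lambda$ is chosen with knowledge of both the sample and the distribution.

**Theorem 7.** *For all $n\ge1$ and $0<\sigma\le L<\infty$, there are an $L$-Lipschitz problem on a ball of radius $B$, of sufficiently high dimension, and a distribution of variance at most $\sigma^2$, such that with probability at least $9/10$,*
$$F(\hat w_\lambda)-F(w^\star)\ge\frac B9\sqrt{\frac{\sigma L}n}\qquad\text{for all }\lambda\ge0 .$$

*Proof.* We use a device of Burla and Livni [6]: a linear term records the sample, and a non-stochastic convex term turns that record into a push along a direction that the sample does not penalize.

Let $M=\lceil5n^2\kappa^2\rceil$ and $\mu=\frac19\sqrt{\sigma L/n}$. Write $w=(a,y,z)$, where $a\in\mathbb R$, $y\in\mathbb R^M$, and $z$ is indexed by the $n$-element sets $J\subseteq\{1,\dots,M\}$. As before, $Q_i$ projects onto the sets containing $i$. For a uniform label $i$, let

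$$f_{(12)}(w;i)=-\mu a-\frac\sigma4y[i]+\frac{\sigma}{8n}\max_J\Big(\sum_{j\in J}y[j]-\frac{z[J]}2\Big)+\frac L4\|z-Q_iz\|.\tag{12}$$

Each term is convex and $L/4$-Lipschitz. Only the second and fourth depend on $i$. By (11), the standard deviation of the subgradient is at most $\sigma/4+(L/2)\sqrt{n/M}\le\sigma$.

With probability at least $9/10$ the sampled labels are distinct. Let $I$ be their set, and put
$$v=\Big(\mu,\ \frac\sigma{8n}\mathbf 1_I,\ \frac\sigma{16n}e_I\Big).$$
Taking $J=I$ and dropping the last term of (12) shows that $\hat F(w)\ge-\langle v,w\rangle$ for all $w$.

Equality holds at $w=tv$ for $t\ge0$. There the last term vanishes for every $i\in I$. The expression in the maximum equals $\frac{t\sigma}{8n}(n-\frac14)$ for $J=I$, and is at most $\frac{t\sigma}{8n}(n-1)$ otherwise. The unique minimizer of $-\langle v,w\rangle+\frac\lambda2\|w\|^2$ on the ball lies on this ray, so it is also the unique minimizer in (5).

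Now evaluate the population objective on the ray. A fresh label is outside $I$ with probability at least $4/5$. Bounding the four terms of (12) in order,
$$F(tv)\ \ge\ t\Big(-\frac{\sigma L}{81n}-\frac{\sigma^2}{160n}+\frac{3\sigma^2}{256n}+\frac{\sigma L}{80n}\Big)\ \ge\ 0.$$
On the other hand, $F(w^\star)\le F(B,0,0)=-\mu B$. □

## 5 Repeated Regularization

The regularized minimizer is close to a good point, but it may be off in a steep direction that its own sample cannot see. A fresh sample can see that direction. We therefore set $w_0=0$ and, for $j=1,\dots,k$, compute

$$w_j=\operatorname*{argmin}_{w\in W}\ \hat F_j(w)+\tfrac{\lambda_j}2\|w-w_{j-1}\|^2,\tag{13}$$

where $\hat F_j$ is the average over a fresh batch of $m_j$ samples.

Such schemes are known as recursive regularization [12, 9] or localization [13, 14], and the telescoping argument below comes from the latter works. With geometrically growing $\lambda_j$, it would require about $\log\kappa$ stages. However, the cost of a stage is quadratic in the current distance from a good point, so we can afford to square that distance each time. For a parameter $\rho\ge1$, set

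$$r_j=B\,2^{-j}\rho^{1-2^j},\qquad\lambda_j=\frac{\sigma}{r_j\sqrt{m_j}}.\tag{14}$$

**Theorem 8.** *Suppose the variance is at most $\sigma^2$. For the rule (13)–(14) there is a random point $u_k\in W$, determined by the samples used and by the distribution, such that*

$$\mathbb E\|w_k-u_k\|^2\le r_k^2,\qquad\mathbb E[F(u_k)]-F(w^\star)\le2\sigma B\rho\sum_{j=1}^k\frac{2^{-j}}{\sqrt{m_j}}.\tag{15}$$

*If $F$ is $L$-Lipschitz with $L<\infty$, then the choice $k=n$, $m_j=1$, $\rho=\kappa^{2^{-n}}$ gives*
$$\mathbb E[F(w_n)]-F(w^\star)\le2\sigma B\,(L/\sigma)^{2^{-n}}.$$

*Proof.* Let $u_0=w^\star$, and let $u_j$ be the minimizer in (13) with $F$ in place of $\hat F_j$. We have $\|w_0-u_0\|\le B=r_0$. For $j\ge1$, Lemma 2, applied conditionally on the earlier batches, gives $\mathbb E\|w_j-u_j\|^2\le r_j^2$.

Comparing $u_j$ with the feasible point $u_{j-1}$,
$$F(u_j)-F(u_{j-1})\le\tfrac{\lambda_j}2\|u_{j-1}-w_{j-1}\|^2 .$$
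Since $r_{j-1}^2/r_j=4B\rho2^{-j}$, the right-hand side has mean at most $2\sigma B\rho2^{-j}/\sqrt{m_j}$. Summing over $j$ proves (15).

For the last claim, the bound in (15) equals $2\sigma B\rho(1-2^{-n})$, and passing from $u_n$ to $w_n$ costs at most $Lr_n=\sigma B\rho2^{-n}$ in expectation. □

This completes the proof of (3).

### Dimension vs Lipschitz Constant

The Lipschitz constant was used only once, to pass from $u_k$ to the nearby point $w_k$. In finite dimension we can avoid that step. We draw the output from a Gibbs distribution of the regularized objective, a device used for private optimization in [15], and we build this distribution from a single extra sample.

We need the logarithmic Sobolev inequality for strongly log-concave measures [16, Proposition 3.1]. If $\pi'$ has density proportional to $e^{-V}$ on a convex body, $V$ is $r^{-2}$-strongly convex, and $\log(d\pi/d\pi')$ is Lipschitz, then

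$$\mathrm{KL}(\pi\,\|\,\pi')\le\frac{r^2}2\int\Big\|\nabla\log\frac{d\pi}{d\pi'}\Big\|^2d\pi .\tag{16}$$

The integral is with respect to $\pi$. We will choose $\pi$ independently of the extra sample, so that (2) applies.

**Theorem 9.** *Consider an $L$-Lipschitz problem in $\mathbb R^d$, where $L=\infty$ is allowed, and let $K=\min\{L/\sigma,d\}$. For every integer $m\ge1$ there is a rule using at most $\log_2\log_2(4K)+3m$ samples such that, for every distribution of variance at most $\sigma^2$, with probability at least $2/3$,*
$$F(\tilde w)-F(w^\star)\le\frac{140\,\sigma B}{\sqrt m}.$$

*Proof.* Run (13)–(14) with $\rho=2$, $m_j=\lceil m2^{-j}\rceil$ and $k=\lceil\log_2\log_2(4K\sqrt m)\rceil$. Together with one extra sample, this uses at most $m+k+1\le\log_2\log_2(4K)+3m$ samples. By (14) and (15),

$$r_k\le\frac{B}{4K\sqrt m},\qquad\mathbb E[F(u_k)]-F(w^\star)\le\frac{4\sigma B}{\sqrt m}\sum_{j\ge1}2^{-j/2}\le\frac{10\sigma B}{\sqrt m}.\tag{17}$$

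If $K=L/\sigma$, output $w_k$. Its expected sub-optimality is at most $11\sigma B/\sqrt m$, and Markov's inequality gives the claim.

Otherwise $K=d$. We may assume that $W$ is not a single point, and we take densities and gradients within its affine hull. Condition on the $k$ batches, let $\theta$ be the extra sample, and put $\beta=1/(6\sigma r_k)$. Define
$$V_\theta(w)=\beta f(w;\theta)+\frac{\|w-w_k\|^2}{2r_k^2},\qquad V(w)=\beta F(w)+\frac{\|w-w_k\|^2}{2r_k^2}.$$
Let $\pi_\theta$ and $\pi$ have densities on $W$ proportional to $e^{-V_\theta}$ and $e^{-V}$. The rule outputs $\tilde w\sim\pi_\theta$.

Both $f(\cdot;\theta)$ and $F$ are finite and convex near the compact set $W$, so they are Lipschitz on it with some constants. Their gradients agree almost everywhere with the projections of $g(w;\theta)$ and its mean. By (16), Fubini's theorem and (2),
$$\mathbb E_\theta\,\mathrm{KL}(\pi\,\|\,\pi_\theta)\le\tfrac12r_k^2\beta^2\sigma^2=\tfrac1{72}.$$
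By Pinsker's and Jensen's inequalities, the conditional law of $\tilde w$ is within total variation distance $1/12$ of $\pi$.

Next we use the standard fact that a log-concave distribution concentrates where its potential is within $O(d)$ of the minimum (cf. [17]). The map $w\mapsto(w+u_k)/2$ sends $W$ into itself, so convexity gives
$$\int_We^{-V(w)}dw\ \ge\ 2^{-d}\int_We^{-V(w)/2-V(u_k)/2}dw .$$
That is, $\mathbb E_\pi e^{(V(w)-V(u_k))/2}\le2^d$. Hence $V(w)-V(u_k)>7d$ has $\pi$-probability at most $2^de^{-7d/2}<1/12$. It follows that $V(\tilde w)-V(u_k)\le7d$ except with probability $2/12$.

Now remove the conditioning. By (15), (17) and Markov's inequality, each of
$$\|w_k-u_k\|^2\le12r_k^2,\qquad F(u_k)-F(w^\star)\le120\sigma B/\sqrt m$$
fails with probability at most $1/12$. With probability at least $2/3$ all three inequalities hold, and then
$$F(\tilde w)-F(u_k)\le\frac{7d+6}\beta\le78\,d\sigma r_k\le\frac{20\sigma B}{\sqrt m}.\qquad\square$$

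We can now state (4) precisely. Let $N$ be the least sample size for which every $L$-Lipschitz problem in $\mathbb R^d$, with domain bounded by $B$, has a rule achieving $F(\tilde w)-F(w^\star)\le\epsilon$ with probability at least $2/3$ under every distribution of variance at most $\sigma^2$.

**Theorem 10.** *There are absolute constants $c,C>0$ such that the following holds for all $d\ge1$, $0<\sigma\le L\le\infty$ and $0<\epsilon\le\sigma B/10$. With $K=\min\{L/\sigma,d\}$ and $T=\log_2\log_2(4K)$,*
$$\max\Big\{c\,\frac{\sigma^2B^2}{\epsilon^2},\ T-C\log(T+1)\Big\}\ \le\ N\ \le\ T+C\,\frac{\sigma^2B^2}{\epsilon^2}.$$
*In particular, $N=\Theta(\sigma^2B^2/\epsilon^2+T)$.*

*Proof.* The upper bound is Theorem 9 with $m=\lceil(140\sigma B/\epsilon)^2\rceil$.

The first lower bound is classical [2]. Take $f(w;\theta)=\theta w$ on $[-B,B]$, with $\theta\in\{-\sigma,\sigma\}$ of mean $\pm2\epsilon/B$. Any $\epsilon$-suboptimal point identifies the sign of the mean, which requires $\Omega(\sigma^2B^2/\epsilon^2)$ samples. In particular, $N\ge1$.

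For the second lower bound, let $\kappa_N=N^{2^{N-1}}$. If $K\ge(21N\kappa_N)^{2N}$, then Theorem 4 applies with $n=N$ and Lipschitz constant $\sigma\kappa_N\le L$. It gives sub-optimality at least $\sigma B/5>\epsilon$ with probability at least $1/2$, contradicting the definition of $N$. Hence $K<(21N\kappa_N)^{2N}$. Taking logarithms twice yields $T\le N+O(\log(N+1))$, which implies the claim. □

## 6 Summary

We asked how far the guarantee of [1] can be improved when the noise is small compared with the Lipschitz constant. The table lists worst-case sample sizes, up to constant factors, for $\sigma\le L$, $\epsilon\le\sigma B/10$ and confidence $2/3$.

| Objective and rule | Samples |
|---|---|
| Linear noise, empirical minimization (classical) | $\sigma^2B^2/\epsilon^2$ |
| Convex and $L$-Lipschitz, unrestricted dimension, rule (5) | $\sigma LB^2/\epsilon^2$ |
| Convex and $L$-Lipschitz, unrestricted dimension, best rule | $\sigma^2B^2/\epsilon^2+\log\log(4L/\sigma)$ |
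| Convex, no Lipschitz bound, dimension $d$, best rule | $\sigma^2B^2/\epsilon^2+\log\log(4d)$ |
| Convex, no Lipschitz bound, infinite dimension | not solvable |

The two terms correspond to two uses of the data. The first pays for averaging out noise, as in the linear case. The second pays for independence: a point computed from some samples may have errors that those samples cannot detect, and each correction introduces smaller errors of the same kind. Section 3 shows that no rule avoids this cost.

Some questions remain. The two bounds in (3) have the same exponent, but they differ by a factor of order $\sqrt n$. We have also not determined the optimal dependence on the confidence level, or the exact power of the logarithm for the problem of Theorem 5.
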